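# A Square-Root Law for Low-rank Gram Adapters in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) trains two factors per layer. The federated method FLoRG trains one factor and places its Gram matrix between two frozen bases, which halves the upload at a given rank. We determine what this saving costs in expressive power, for linear networks of width $d$ and depth $m$ with adapters of rank $r<d$.

LoRA realizes every small rank-$\rho$ correction of the network once $mr\ge\rho$. We prove that, for any fixed bases and almost all pretrained weights, Gram adapters miss almost every rank-$\rho$ correction unless $mr\ge 2\sqrt{\rho d}-\rho$. Exact adaptation therefore takes more communication than with LoRA whenever $\rho<4d/9$.

The order $\sqrt{\rho d}$ is tight for sufficiently small corrections, provided that $m\ge3$, $r\ge2$ and the determinant signs of the layers are balanced. At full rank, we find the exact threshold. For almost all weights whose signs are not all equal, every sufficiently small correction can be realized if and only if $(m-1)r\ge d$, which is one layer more than LoRA needs. We also bound the approximation error of small adapters in wide networks with orthogonal weights and random bases.

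## 1 Introduction

LoRA (Hu et al., 2022) adds a trainable product $BA$ to a frozen weight matrix. In federated fine-tuning, clients upload both factors, and averaging the factors does not average the products. Meng et al. (2026) address this with FLoRG, whose update is $LA^\top AR$ with frozen bases $L$ and $R$. We call this update a *Gram adapter*. A client uploads only $A$, so a square layer costs half as much as under LoRA of the same rank.

Equal rank, however, does not mean equal expressive power. One Gram adapter produces only a rotated positive semidefinite matrix. Depth could remove this restriction, because different layers have different bases. For LoRA, the effect of depth is known: the ranks of the layers add up (Zeng & Lee, 2024). This leads to our question: *How much rank do Gram adapters need in order to express what LoRA expresses?* A lower bound on this rank applies to every aggregation rule, alignment step and optimizer.

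There are two difficulties. (i) The layers can cancel one another, so a lower bound must cover arbitrarily large adapters. (ii) An upper bound must solve coupled polynomial equations over the reals with positive semidefinite unknowns, and a parameter count does not give such a solution. Our contributions, all for deep linear networks, are as follows.

- **Lower bound.** For generic weights, a generic rank-$\rho$ correction requires total rank $mr\ge2\sqrt{\rho d}-\rho$. Below $\sqrt{2\rho d}-\rho$, it is not even a limit of realizable corrections (Theorem 1).
- **Exact threshold at full rank.** For generic weights and under a sign condition, Gram adapters realize all sufficiently small corrections with exactly one more layer than LoRA (Theorem 2).
- **Matching constructions.** For generic weights with balanced signs, $m\ge3$ and $r\ge2$, total rank $O(\sqrt{\rho d})$ realizes all sufficiently small rank-$\rho$ corrections. The leading constant 2 of the lower bound is optimal (Theorem 3).
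- **Error floor.** In wide networks with orthogonal weights and random bases, small Gram adapters make no first-order progress toward a low-rank target in the nuclear norm (Theorem 4).

## 2 Related Works

**Single-matrix adapters:** SingLoRA (Bensaïd et al., 2025) uses a Gram matrix as the update, and FLoRG (Meng et al., 2026) adds frozen bases and a federated protocol. Li et al. (2026) compare the sets of updates produced by several adapter families. We are not aware of an earlier rank threshold for Gram adapters across many layers.

**Expressive power through depth:** The closest work is Zeng & Lee (2024). Under a nonsingularity assumption, they show that LoRA fits a deep linear network to a target exactly when $mr$ is at least the rank of the discrepancy. Chen et al. (2026, Proposition G) give a related count for products of low-rank perturbations of the identity. These results allow the column and row spaces of an update to be chosen independently. In a Gram adapter, each determines the other. Ballantine (1968) factors every real matrix of positive determinant into five positive definite matrices, with no rank constraint.

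**Techniques:** Our square root arises much as in Paterson & Stockmeyer (1973), where $n$ operations carry about $n^2$ useful coefficients. The geometry of matrix factorizations that we count is well studied (Aoyagi & Watanabe, 2005; Trager et al., 2020). Deducing local surjectivity from a regular zero of a quadratic map is standard in geometric control (Agrachev & Sachkov, 2004). Our constructions supply such zeros under rank and positivity constraints.

## 3 Methodology

### 3.1 Model

**(i) Adapted network:** Layer $\ell\in\{1,\dots,m\}$ has a frozen weight $W_\ell$, frozen bases $L_\ell,R_\ell\in\mathbb R^{d\times d}$, and a trainable matrix $A_\ell\in\mathbb R^{r\times d}$. The pretrained network is $W=W_m\cdots W_1$, and the adapted network is
$$\widehat W=(W_m+L_mA_m^\top A_mR_m)\cdots(W_1+L_1A_1^\top A_1R_1).$$

**(ii) Reachable corrections:** We call $E\in\mathbb R^{d\times d}$ *reachable* if $\widehat W=W(I+E)$ for some adapters. For invertible $W$, the rank of $E$ equals that of $\widehat W-W$.

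**(iii) Signs:** The *sign* of layer $\ell$ is the sign of $\det(W_\ell L_\ell R_\ell)$. Let $\mu$ be the number of layers with the less frequent sign. Negating one row of $R_\ell$ flips the sign, so the server can always arrange $\mu=\lfloor m/2\rfloor$. We then call the signs *balanced*.

### 3.2 Theoretical Analysis

The following assumption is in force throughout. It covers the orthogonal bases of FLoRG.

**Assumption 1.** (Nondegeneracy) *The matrices $W_\ell,L_\ell,R_\ell$ are invertible, and $1\le r<d$.*

"Almost all weights" refers to Lebesgue measure, with the bases fixed arbitrarily. We first merge the frozen data of each layer into one matrix. The proof is in Appendix A.1.

**Lemma 1.** *Let $C_1=I$, $C_{\ell+1}=W_\ell C_\ell$ and $M_\ell=C_\ell^\top R_\ell^\top L_\ell^{-1}C_{\ell+1}$. In the variables $Y_\ell=C_{\ell+1}^{-1}L_\ell A_\ell^\top\in\mathbb R^{d\times r}$, we have $\widehat W=W(I+\Phi(Y))$, where*
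$$\Phi(Y)=(I+X_m)\cdots(I+X_1)-I,\qquad X_\ell=Y_\ell(M_\ell Y_\ell)^\top. \tag{1}$$
*For fixed bases, $(W_\ell)\mapsto(M_\ell)$ is a diffeomorphism of $\mathrm{GL}_d(\mathbb R)^m$. The sign of layer $\ell$ is the sign of $\det M_\ell$.*

For LoRA, each $X_\ell$ in (1) is an arbitrary matrix of rank at most $r$. If $\|E\|_2<1$ and $\operatorname{rank}E\le mr$, one splits the singular value decomposition of $E$ into pieces $E_\ell$ of rank at most $r$ and takes $X_\ell=E_\ell(I+\sum_{j<\ell}E_j)^{-1}$. This is the idea of Zeng & Lee (2024). Our first theorem, proved in Appendix A.2, shows that Gram adapters need much more rank.

**Theorem 1.** (Square-Root Lower Bound) *Fix a matrix $E$ of rank $\rho\ge1$.*

*(a) Suppose that $I+E$ is invertible and $mr<2\sqrt{\rho d}-\rho$. Then $E$ is unreachable for almost all weights. For any fixed weights, $E$ is also unreachable almost surely when the bases are independent Haar orthogonal matrices.*

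*(b) If $mr<\sqrt{2\rho d}-\rho$, then for almost all weights, $E$ has positive distance from the reachable set.*

Neither part bounds the norm of the adapters. By Fubini's theorem, for almost all weights the conclusions hold for almost every matrix of rank $\rho$. At full rank, we can locate the threshold exactly. The proof is in Appendices A.3 and A.4.

**Theorem 2.** (One Extra Layer)

*(a) If $(m-1)r<d$, then for all weights and bases, there is a nonempty open cone of unreachable corrections.*

*(b) If $(m-1)r\ge d$, then for almost all weights with $\mu\ge1$, there is $\varepsilon>0$ such that every $E$ with $\|E\|_2\le\varepsilon$ is reachable.*

The next theorem, proved in Appendix A.5, matches Theorem 1 at lower ranks.

**Theorem 3.** (Matching Constructions) *Let $1\le\rho\le d$. The following hold for almost all weights.*

*(a) If*
$$\min\{\mu,\lfloor m/3\rfloor\}\,\lfloor r/2\rfloor\ge\sqrt{2\rho d}+\rho+1,$$
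*then there is $\varepsilon>0$ such that every $E$ with $\operatorname{rank}E\le\rho$ and $\|E\|_2\le\varepsilon$ is reachable.*

*(b) If $r=1$, $\rho\le d/2$ and $\mu\ge\sqrt{\rho d}+\rho$, then a nonempty open subset of the manifold of rank-$\rho$ matrices is reachable.*

With balanced signs, $m\ge3$ and $r\ge2$, the left side in (a) is at least $mr/15$. Hence the total rank needed for all sufficiently small rank-$\rho$ corrections is $\Theta(\sqrt{\rho d})$. With balanced signs, part (b) applies once $m\ge2\sqrt{\rho d}+2\rho+1$. The leading constant in Theorem 1(a) therefore cannot be raised.

These results concern driving the error to zero. We finally quantify the error in a restricted setting, with the proof in Appendix A.6. Let $\|\cdot\|_*$ denote the nuclear norm.

**Theorem 4.** (Error Floor) *Fix $m,r,\rho$, a budget $\kappa>0$ and the $\rho$ nonzero singular values of $E$. Let $E$ and the weights be deterministic, the weights orthogonal, and the bases independent Haar orthogonal matrices. Put $\xi=e^\kappa-1-\kappa$. For every $\eta>0$, the following hold with probability tending to one as $d\to\infty$.*

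*(a) All adapters with $\sum_\ell\|A_\ell\|_F^2\le\kappa$ satisfy*
$$\sqrt{mr+\rho}\,\|\Phi-E\|_F\ \ge\ \|\Phi-E\|_*\ \ge\ \|E\|_*-\xi-\eta .$$

*(b) If $r\ge\rho$ and $\kappa\ge2\|E\|_*$, then some adapters within this budget satisfy*
$$\|\Phi-E\|_F\le\sqrt{3/(m+3)}\,\|E\|_F+\xi+\eta .$$

To interpret this, let $E$ be small with equal nonzero singular values, and let $\kappa=c\|E\|_*$ for a constant $c\ge2$. Then $\xi$ is of second order. For $r=\rho$, the optimal relative squared error lies asymptotically between $1/(m+1)$ and $3/(m+3)$. A fixed accuracy thus needs a depth independent of $d$, but the error decays slowly. One LoRA layer of the same rank has error zero.

## 4 Examples

### 4.1 Comparison of the Communication Overhead

The proof of Theorem 1(a) uses only the sum of the layer ranks, so these may differ. With total rank $\rho$, LoRA uploads $2\rho d$ numbers. To reach the same corrections, generic Gram adapters upload at least $(2\sqrt{\rho d}-\rho)d$ numbers. The ratio is at least $\sqrt{d/\rho}-1/2$, which exceeds one for $\rho<4d/9$. At full rank with $r\mid d$, Theorem 2 gives $d^2+rd$ numbers against $2d^2$, so for $r\ll d$ the upload is nearly halved.

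Table 1 evaluates the bounds for linear networks with the widths and depths of the three models used by Meng et al. (2026). The entries are computed from the theorems and are not measurements on those models.

*Table 1: Correction ranks at equal upload.*

| Width, depth | LoRA, $r=2$: all small corrections reachable | Gram, $r=4$: almost all corrections unreachable |
|---|---|---|
| 768, 12 | $\rho\le24$ | $\rho\ge1$ |
| 1024, 24 | $\rho\le48$ | $\rho\ge3$ |
| 3072, 28 | $\rho\le56$ | $\rho\ge2$ |

### 4.2 Impact of the Hypotheses

The genericity in Theorem 1 cannot be dropped. Neither can the sign condition or the smallness of $E$ in Theorem 2(b). The proof is in Appendix A.7.

**Proposition 1.**

*(a) Let $d$ be even, $W_\ell=I$, $m=8$ and $r=8\rho<d$. For suitable orthogonal bases, all sufficiently small corrections of rank at most $\rho$ are reachable.*

*(b) If $M_\ell+M_\ell^\top\succ0$ for all $\ell$, then every reachable $E$ has $\det(I+E)\ge1$. This open condition holds when the bases come from singular value decompositions $W_\ell=L_\ell\Sigma_\ell R_\ell$.*

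*(c) If $m<d$, then $E=-I$ is unreachable on a nonempty open set of weights with balanced signs.*

## 5 Conclusion

In generic deep linear networks, tying the two LoRA factors together raises the total rank needed for small rank-$\rho$ corrections from $\rho$ to $\Theta(\sqrt{\rho d})$, under the conditions of Theorem 3. At full rank, the cost is one layer. Our constructions give no explicit value of $\varepsilon$, and the best constant for reaching *all* small rank-$\rho$ corrections remains open. We make no claim about nonlinear networks or training dynamics.

## A Appendix

Dimension means the dimension of a semialgebraic set. We use two standard facts (Bochnak et al., 1998). A set of less than full dimension has measure zero. If all nonempty fibers of a semialgebraic map have dimension at most (at least) $k$, then the domain has dimension at most (at least) $k$ plus that of the image. We write $e_j$ for the standard basis vectors of any Euclidean space.

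### A.1 Proof of Lemma 1

We have $(M_\ell Y_\ell)^\top=A_\ell R_\ell C_\ell$, so
$$W_\ell+L_\ell A_\ell^\top A_\ell R_\ell=C_{\ell+1}(I+X_\ell)C_\ell^{-1}.$$
Multiplying these identities gives (1). The recursion $C_{\ell+1}=L_\ell R_\ell^{-\top}C_\ell^{-\top}M_\ell$ recovers the weights smoothly from $M=(M_\ell)$. Finally, $\det M_\ell=(\det C_\ell)^2\det W_\ell\det R_\ell/\det L_\ell$. ∎

It therefore suffices to prove statements about almost all weights for almost all $M\in\mathbb R^{md^2}$.

### A.2 Proof of Theorem 1

**Part (a).** Fix ranks $0\le r_\ell\le r$ and put $n=\sum_\ell r_\ell$. Let $\mathcal X$ be the set of all tuples of matrices $(X_\ell)$ with $\operatorname{rank}X_\ell=r_\ell$ and $(I+X_m)\cdots(I+X_1)=I+E$. We bound $\dim\mathcal X$, and then count the $M$ that are compatible with a given tuple.

Put $X'_\ell=X_\ell(I+X_{\ell-1})\cdots(I+X_1)$. The $\ell$-th partial product equals $I+\sum_{j\le\ell}X_j'$, and it is invertible because $I+E$ is. Hence $(X_\ell)\mapsto(X'_\ell)$ is injective, it preserves ranks, and $\sum_\ell X'_\ell=E$.

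Each $X'_\ell$ has an $r_\ell^2$-dimensional family of factorizations $B_\ell F_\ell^\top$ with $r_\ell$ columns. Concatenating them gives $B,F\in\mathbb R^{d\times n}$ with $BF^\top=E$.

Suppose that $B$ has rank $s$. Its column space contains that of $E$, which leaves $(s-\rho)(d-s)$ parameters. Given this space, $B$ has $sn$ parameters. Given $B$, the matrix $F$ has $(n-s)d$ parameters. The total is $nd-\rho d+s(n+\rho-s)$. Therefore
$$\dim\mathcal X\le nd-\rho d+\frac{(n+\rho)^2}{4}-\sum_\ell r_\ell^2. \tag{2}$$

If $X_\ell$ has the form in (1), then $M_\ell X_\ell$ is symmetric. For fixed $X_\ell$, this is a linear condition on $M_\ell$ of codimension
$$c_\ell=r_\ell(d-r_\ell)+\binom{r_\ell}{2}\ \ge\ r_\ell d-r_\ell^2 .$$
Indeed, write $X_\ell=P\operatorname{diag}(I_{r_\ell},0)Q$ with $P,Q$ invertible. The condition says that the first $r_\ell$ columns of $Q^{-\top}M_\ell P$ consist of a symmetric block above a zero block.

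By (2), the set of $M$ compatible with some tuple in $\mathcal X$ has codimension at least
$$\sum_\ell c_\ell-\dim\mathcal X\ \ge\ \rho d-\frac{(mr+\rho)^2}{4}\ >\ 0 .$$
There are finitely many choices of ranks, so the first claim follows.

For fixed weights and Haar bases, the matrices $O_\ell=L_\ell R_\ell$ are independent and Haar. The tuple $(X_\ell)$ determines the updates $\Delta_\ell=C_{\ell+1}X_\ell C_\ell^{-1}$. For a Gram adapter, $O_\ell^\top\Delta_\ell$ is positive semidefinite, so it equals $(\Delta_\ell^\top\Delta_\ell)^{1/2}$. This determines $O_\ell^\top$ on a subspace of dimension $r_\ell$. That condition has codimension $\binom d2-\binom{d-r_\ell}2=c_\ell$ in the orthogonal group, and the same count applies.

**Part (b).** Suppose that a sequence of values of $\Phi$ tends to $E$. After a perturbation, every $Y_\ell$ has rank $r$. Write $Y_\ell Y_\ell^\top=\sum_i\lambda_iu_iu_i^\top$, with $\lambda_i>0$ and with $u_i$ orthonormal within each layer. Put $v_i=M_\ell u_i$, and collect all these vectors in $U,V\in\mathbb R^{d\times mr}$.

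Let $\Lambda_{ij}=v_i^\top u_j$ if $i$ belongs to a later layer than $j$, and let $\Lambda_{ij}=0$ otherwise. Expanding (1) gives $\Phi=U\Theta^{-1}V^\top$ with $\Theta=\operatorname{diag}(1/\lambda_i)-\Lambda$. Thus
$$\operatorname{rank}\begin{pmatrix}\Phi&U\\V^\top&\Theta\end{pmatrix}=mr .$$

Pass to a subsequence along which $U$ converges and each $1/\lambda_i$ converges in $[0,\infty]$. Take the Schur complement of the principal block of $\Theta$ whose diagonal entries tend to infinity. The inverse of this block tends to zero, and all entries outside it stay bounded. In the limit, $n\le mr$ indices remain, and the restricted matrices satisfy
$$\operatorname{rank}\begin{pmatrix}E&U\\V^\top&\Theta\end{pmatrix}\le n .$$

Let $\bar U,\bar V\in\mathbb R^{(d-\rho)\times n}$ represent $U$ modulo the column space of $E$ and $V$ modulo its row space. Eliminating the invertible $\rho\times\rho$ part of $E$ leaves a block triangular matrix, so
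$$\rho+\operatorname{rank}\bar U+\operatorname{rank}\bar V\le n .$$
In particular, $2\rho\le n+\rho<\sqrt{2\rho d}$, which implies $n+\rho<d$.

The nullities of $\bar U$ and $\bar V$ are at least $\alpha$ and $\beta$ for some nonnegative integers with $\alpha+\beta=n+\rho$. Such pairs $(U,V)$ have codimension
$$\alpha(d-\beta)+\beta(d-\alpha)\ \ge\ (n+\rho)d-\frac{(n+\rho)^2}{2}\ >\ nd$$
in $\mathbb R^{2nd}$. They therefore form a set of dimension less than $nd$.

The columns of $U$ within each layer are independent, so the equations $M_\ell u_i=v_i$ impose $nd$ independent conditions on $M$. Hence the possible $M$ form a set of dimension less than $md^2$. A finite union over the remaining indices and over $\alpha,\beta$ completes the proof. ∎

### A.3 Adapters That Cancel

The derivative of $\Phi$ vanishes at zero. We will instead expand around nonzero adapters whose updates sum to zero. This subsection constructs them.

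A *block* is a set $S$ of layers with two marked elements $a\ne b$. A *plan* consists of disjoint blocks and an assignment of each index $j\in\{1,\dots,s\}$ to a block $(S_j,a_j,b_j)$. We require that $s\le d$ and that a block of size two receives at most one index.

Write $M(t)=\sum_\ell t_\ell M_\ell$ for $t\in\mathbb R^m$. For $\delta>0$ and $\tau\in\mathbb R^s$, define
$$t_j=\tau_je_{a_j}+e_{b_j}+j\delta\sum_{\ell\in S_j\setminus\{a_j,b_j\}}e_\ell,\qquad K_j=M(t_j).$$
We write $t_{j\ell}$ for the coordinates of $t_j$. The vectors $e_{a_j}$ and $t_j$ are independent. Moreover, whether or not $i$ and $j$ share a block,
$$e_{a_i},\ t_i,\ t_j\ \text{ are linearly independent for } i\ne j. \tag{3}$$

Let $\mathcal I_\delta$ be the set of triples $(M,\tau,U)$ such that $U=[u_1,\dots,u_s]$ has rank $s$ and $K_ju_j=0$ for all $j$. Here the $M_\ell$ may be singular. Put $v_j=M_{a_j}u_j$.

A *rank condition* requires a matrix whose entries are polynomials in $(M,\tau,U)$ to have full row rank. A *witness* is a point of $\mathcal I_\delta$ that satisfies it. In all witnesses below, $\tau_j=1$ and $u_j=e_j$. For each standard basis vector $x\in\mathbb R^d$, we can choose the linear map $t\mapsto M(t)x$ separately. In particular, we can prescribe its values at independent vectors $t$.

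**Lemma 2.** *Fix a plan and finitely many rank conditions, each of which has a witness for every $\delta>0$. For almost all $M$ with $\det M_{a_j}\det M_{b_j}<0$ for all $j$, there are $\delta>0$, $\tau\in(0,\infty)^s$ and $U$ such that $(M,\tau,U)\in\mathcal I_\delta$ satisfies all these conditions, and also*
$$\operatorname{im}K_j+\mathbb Rv_j=\mathbb R^d\quad\text{for all } j. \tag{4}$$

*Proof.* For each $j$, (4) is a rank condition. For a witness, prescribe $K_iu_i=0$ for all $i$, $v_j=u_j$, and $K_jx=x$ for all basis vectors $x\ne u_j$. This is possible by (3). We add these conditions to the list.

*Step 1: existence.* For small $\delta$, the polynomial $\tau_j\mapsto\det K_j$ has the sign of $\det M_{b_j}$ at zero. Its leading coefficient is $\det M_{a_j}$. It therefore has a positive root, which gives a kernel vector $u_j\neq0$. We may take $1/\delta$ to be an integer, so it suffices to exclude a null set of $M$ for each fixed $\delta$.

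*Step 2: independence.* Suppose that $p$ of the vectors $u_j$ form a minimal dependent family, where $2\le p\le d$. Their relations are the multiples of one vector $c$ with no zero entries.

The corresponding tensors $t_j\otimes u_j$ are independent. Indeed, $\sum_j\alpha_jt_j\otimes u_j=0$ implies $\alpha_jt_j=c_jw$ for a common vector $w$. The $t_j$ are not parallel, so $w=0$ and $\alpha=0$.

Hence the equations $K_ju_j=0$ impose $pd$ independent conditions on $M$. The tuples consisting of $M$ and these $p$ pairs $(\tau_j,u_j)$ have dimension at most $(md^2-pd)+p+(pd-1)$. Rescaling the $u_j$ shows that the fibers over $M$ have dimension at least $p$. Dependence thus occurs only for a null set of $M$.

*Step 3: the rank conditions.* View $M$ as a linear map on $\mathbb R^m\otimes\mathbb R^d$. For fixed $(\tau,U)$, the fiber of $\mathcal I_\delta$ is a linear space of codimension $sd$. It consists of the maps $M'\Pi$, where $\Pi$ is the orthogonal projection onto the complement of the tensors $t_j\otimes u_j$. Thus $\dim\mathcal I_\delta=md^2+s$, and $\mathcal I_\delta$ has a rational parametrization by $(M',\tau,U)$.

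Each rank condition says that some polynomial, namely a Gram determinant, is nonzero. Its witness shows that this polynomial pulls back to a nonzero rational function. The same is then true of the product $f$ of these polynomials. So $f$ vanishes identically on a fiber only when $(\tau,U)$ lies in a proper algebraic subset. It follows that
$$\dim(\mathcal I_\delta\cap\{f=0\})<md^2+s .$$
For almost all $M$, the fiber of this set over $M$ has dimension less than $s$. Some rescaling of the $s$ columns of $U$ then gives $f\ne0$. ∎

There are finitely many sign patterns, so below we may choose a separate plan for each pattern.

### A.4 Proof of Theorem 2

**Part (a).** The matrix
$$\Phi-X_1=\big[(I+X_m)\cdots(I+X_2)-I\big](I+X_1)$$
has rank at most $(m-1)r<d$. If $E=-GM_1^\top$ with $G+G^\top\succ0$, then $E-X_1=-(G+Y_1Y_1^\top)M_1^\top$ is invertible. Hence no $E$ in this open cone is reachable.

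**Part (b).** We can write $\Phi(\sqrt\epsilon\,Y)=\epsilon\,q_\epsilon(Y)$, where $q_\epsilon(Y)$ is polynomial in $(\epsilon,Y)$ and $q_0(Y)=\sum_\ell Y_\ell(M_\ell Y_\ell)^\top$.

It suffices to find a zero of $q_0$ at which its derivative is onto. The implicit function theorem then solves $q_\epsilon(Y)=E'$ for all small $(\epsilon,E')$. Fixing one small $\epsilon>0$ gives the claim.

Since $r<d$, we have $m\ge3$. Use one block containing all layers, with marked layers of opposite signs, and take $s=r$. Impose the rank condition that the vectors $M_\ell u_j$ span $\mathbb R^d$. It has a witness, because the $(m-1)r\ge d$ vectors with $\ell\ne b$ can be prescribed freely.

Apply Lemma 2, and let $Y_\ell$ have columns $\sqrt{t_{j\ell}}\,u_j$. Then $q_0(Y)=\sum_ju_j(K_ju_j)^\top=0$. All $t_{j\ell}$ are positive, so the image of the derivative contains
$$y(M_\ell u_j)^\top+u_j(M_\ell y)^\top\qquad\text{for all }\ell,\ j\text{ and }y\in\mathbb R^d. \tag{5}$$

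Summing (5) over $\ell$ with weights $t_{j\ell}$ gives $u_j(K_jy)^\top$. Taking $\ell=a$ and $y=u_j$ gives $2u_jv_j^\top$. By (4), the image contains $u_jx^\top$ for every $x$. By (5), it then contains every $y(M_\ell u_j)^\top$. These matrices span $\mathbb R^{d\times d}$. ∎

### A.5 Proof of Theorem 3

**A common criterion.** Consider any finite list of pairs $(t_j,u_j)$ from Lemma 2, with repetitions allowed. Assume that, for each layer $\ell$, at most $r$ entries of the list have $t_{j\ell}>0$. Let $U^0$ have columns $u_j$. Let $H_\ell^0$ have the nonzero vectors $\sqrt{t_{j\ell}}\,e_j$ as columns, padded with zeros to $r$ columns. Fix a matrix $\Gamma^0$ with one row per entry and $\rho$ columns.

Substitute $Y_\ell=\sqrt\epsilon\,UH_\ell$ in (1). Every term of the expansion begins with $U$, so $\Phi=\epsilon\,UZ_\epsilon^\top$. Here $Z_\epsilon$ is polynomial in $(\epsilon,U,H)$, and
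$$Z_0=\sum_\ell M_\ell UH_\ell H_\ell^\top .$$
Consequently, any solution $(U,H,\Gamma)$ of
$$Z_\epsilon(U,H)=F\Gamma^\top,\qquad U\Gamma=B \tag{6}$$
realizes the correction $\epsilon BF^\top$.

At $(U^0,H^0)$, column $j$ of $Z_0$ is $K_ju_j=0$. Hence $(U^0,H^0,\Gamma^0)$ solves (6) for $(\epsilon,B,F)=(0,U^0\Gamma^0,0)$. Let $\mathcal R$ be the image of the derivative of $(U,H,\Gamma)\mapsto(Z_0,U\Gamma)$ at this point. Varying $U$, $H_{a_i}$ and $\Gamma$ shows that $\mathcal R$ contains
$$\big(K_jy\,e_j^\top,\ y\,e_j^\top\Gamma^0\big), \tag{7}$$
$$\big(v_ie_j^\top+M_{a_i}u_je_i^\top,\ 0\big), \tag{8}$$
$$\big(0,\ u_ie_k^\top\big) \tag{9}$$
for all $i,j,k$ and $y$. For $i=j$, the element (8) equals $(2v_je_j^\top,0)$.

Suppose that these elements span the whole space. Then the implicit function theorem gives an $\epsilon>0$ such that $\epsilon BF^\top$ is reachable for all $(B,F)$ near $(U^0\Gamma^0,0)$.

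**Part (a).** Put
$$g=\big\lceil\sqrt{d/(2\rho)}\,\big\rceil,\qquad p=2\big\lceil\sqrt{\rho d/2}\,\big\rceil,\qquad s=\rho g+p,\qquad h=\min\{\mu,\lfloor m/3\rfloor\}.$$
Then $gp\ge d$, and the hypothesis gives $\rho g+p/2\le h\lfloor r/2\rfloor$. If $s>d$, then $(m-1)r\ge hr\ge s>d$ and Theorem 2(b) applies. We therefore assume $s\le d$.

*The plan.* Form $h$ disjoint blocks of size three, each with marked layers of opposite signs. Split the $s$ indices into groups $G_1,\dots,G_\rho$ of size $g$ and a set $P$ of size $p$. Give each block $\lfloor r/2\rfloor$ slots, each of which holds one group index or two indices of $P$. There are enough slots for all indices.

In the list, each group index $j$ appears twice, as $j$ and as a copy $j'$. Each index of $P$ appears once. Every layer is then used at most $r$ times. Define
$$\Gamma^0e_k=\sum_{j\in G_k}(e_j-e_{j'}),\qquad\text{so that}\quad U^0\Gamma^0=0 .$$

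*The rank conditions.* For each group $G$, we require the linear map
$$(y,\alpha,\beta,\gamma)\ \mapsto\ \bigg(\Big(K_jy_j+\beta_jv_j+\sum_{i\in P}\alpha_{ij}v_i\Big)_{j\in G},\ \ \sum_{j\in G}y_j+\sum_{i=1}^s\gamma_iu_i\bigg) \tag{10}$$
to be onto $(\mathbb R^d)^G\times\mathbb R^d$.

To find a witness, prescribe $K_iu_i=0$ and $v_i=u_i$ for all $i$. Give the other $d-s\le gp$ basis vectors distinct labels $(i,j)\in P\times G$. For the vector $x$ with label $(i,j)$, prescribe $K_jx=u_i$. These prescriptions define a nonempty affine space of tuples $M$.

Fix $j\in G$. The matrix $K_j$ sends the vectors with second label $j$ to distinct basis vectors other than $u_j$. By (3), its values on all remaining basis vectors except $u_j$ are still free. We can therefore make $K_j$ permute the basis vectors other than $u_j$, and then (4) holds for $j$. So (4) for this $j$ fails only on a proper algebraic subset of the affine space. Hence some point of that space satisfies (4) for all $j\in G$.

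At this point, the first component of (10) is onto. The image of (10) also contains $(0,u_i)$ for every $i$. It contains $(0,x)$ for the vector $x$ with label $(i,j)$, by taking $y_j=x$ and $\alpha_{ij}=-1$. Thus (10) is onto, and we have a witness.

*Surjectivity.* Apply Lemma 2. We fill $\mathcal R$ in four steps.

1. For $i\in P$, we have $e_i^\top\Gamma^0=0$. So (4), (7) and (8) give $(xe_i^\top,0)\in\mathcal R$ for every $x$.
2. Subtracting these elements from (8) gives $(v_ie_j^\top,0)\in\mathcal R$ for all $i\in P$ and all $j$.
3. By (7), (8), (9) and the surjectivity of (10), $\mathcal R$ contains every pair whose first component is supported on the columns in $G_k$ and whose second component is supported on column $k$. In particular, it contains every pair with first component zero.
4. Finally, (4), (7) and (8) give $(xe_{j'}^\top,0)\in\mathcal R$ for each copy $j'$ and every $x$.

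Hence $\mathcal R$ is the whole space, and $\epsilon BF^\top$ is reachable for all small $B$ and $F$. Every $E$ of rank at most $\rho$ has this form with $\|B\|_2=\|F\|_2=\sqrt{\|E\|_2/\epsilon}$. This proves (a).

**Part (b).** Put $g=\lceil\sqrt{d/\rho}\,\rceil$ and $s=\rho g$. Then $s\le\mu$, and $s\le d$ because $d/\rho\ge2$. Use $s$ disjoint pairs of layers with opposite signs, with one index per pair. Split the indices into $\rho$ groups $G_k$ of size $g$, and put $\Gamma^0e_k=\sum_{j\in G_k}e_j$. The rank condition is that (7), (8) and (9) span the whole space.

For a witness, take $M_{a_j}=u_ju_j^\top$. Then (8) supplies $(u_ie_j^\top,0)$ for all $i,j$. Through the choice of $M_{b_j}$, each $K_j$ can be any matrix that annihilates $u_j$.

We have $g(s-1)\ge d-s$. Within each group, we can therefore distribute the other $d-s$ basis vectors among the members, with at most $s-1$ for each. Let $K_j$ permute the basis vectors other than $u_j$, and let it send the share of $j$ into $\{u_i:i\ne j\}$.

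For $x$ in the share of $j\in G_k$, (7) and (8) give $(0,xe_k^\top)$. Together with (9), these span all pairs with first component zero. Since (4) holds, (7) and (8) supply the rest. This is the required witness.

By Lemma 2 and the criterion, $\epsilon BF^\top$ is reachable for a nonempty open set of pairs $(B,F)$. On pairs of full column rank, multiplication is a submersion onto the manifold of rank-$\rho$ matrices. It is thus an open map, which proves (b). ∎

### A.6 Proof of Theorem 4

Here the $M_\ell$ are independent Haar orthogonal matrices, and $\|X_\ell\|_*=\|Y_\ell\|_F^2=\|A_\ell\|_F^2$. Expanding (1) gives
$$\Big\|\Phi-\sum_\ell X_\ell\Big\|_*\le e^\kappa-1-\kappa=\xi. \tag{11}$$

Below, $o(1)$ denotes convergence to zero in probability. We use asymptotic freeness (Collins & Śniady, 2006): if $Q$ is a fixed nontrivial reduced word in the $M_\ell^{\pm1}$, then $d^{-1}\operatorname{tr}Q=o(1)$. The law of $Q$ is invariant under orthogonal conjugation. Hence, for deterministic unit vectors $x$ and $y$,
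$$x^\top Qy=(d^{-1}\operatorname{tr}Q)\,x^\top y+o(1)=o(1).$$

Write a thin singular value decomposition $E=U\Sigma V^\top$. Consider words $w$ in $\{1,\dots,m\}$ with no equal adjacent letters, and define
$$U_\emptyset=U,\quad V_\emptyset=V,\qquad U_{\ell w}=M_\ell^\top V_w,\quad V_{\ell w}=M_\ell U_w .$$
Each $U_w$ is a reduced word in the $M_\ell^{\pm1}$ applied to $U$ or $V$, and distinct $w$ give distinct reduced words. The same holds for $V_w$. Therefore
$$U_w^\top U_{w'}=o(1),\qquad V_w^\top V_{w'}=o(1)\qquad\text{for } w\ne w'. \tag{12}$$

**Part (a).** The map $\theta_\ell(H)=-M_\ell^\top H^\top M_\ell^\top$ is an involution and a Frobenius isometry. It satisfies $\theta_\ell(X_\ell)=-X_\ell$, so
$$\langle H,X_\ell\rangle=\tfrac12\langle H-\theta_\ell(H),X_\ell\rangle. \tag{13}$$

Put $D_w=(-1)^{|w|}U_wV_w^\top$. When $w$ does not begin with $\ell$, the map $\theta_\ell$ exchanges $D_w$ and $D_{\ell w}$. For a fixed integer $k$, define
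$$H=\sum_{|w|\le k}\big(1-|w|/k\big)D_w .$$
Then $H-\theta_\ell(H)$ is a combination of these $D_w$ with coefficients of absolute value at most $1/k$. By (12),
$$\|H\|_2\le1+o(1),\qquad \|H-\theta_\ell(H)\|_2\le\frac1k+o(1),\qquad\langle H,E\rangle=\|E\|_*+o(1).$$

The matrix $H$ does not depend on the adapters. By (13) and the duality of the spectral and nuclear norms, all adapters within the budget satisfy
$$(1+o(1))\Big\|E-\sum_\ell X_\ell\Big\|_*\ \ge\ \|E\|_*-\frac{\kappa}{2k}-o(1).$$
Choosing $k>\kappa/\eta$ and applying (11) gives the nuclear norm bound. The Frobenius bound follows because $\Phi-E$ has rank at most $mr+\rho$.

**Part (b).** Take $Y_\ell=(m+3)^{-1/2}(U+U_\ell)\Sigma^{1/2}$, padded with zero columns. By (12), $\sum_\ell\|Y_\ell\|_F^2=\frac{2m}{m+3}\|E\|_*+o(1)$, which is within the budget with probability tending to one. Moreover,
$$(m+3)\Big(\sum_\ell X_\ell-E\Big)=-3E+\sum_\ell\big(U\Sigma V_\ell^\top+U_\ell\Sigma V^\top+U_\ell\Sigma V_\ell^\top\big).$$
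The matrix $E$ and the $3m$ matrices in the sum all have Frobenius norm $\|E\|_F$. They are asymptotically orthogonal by (12). The right side thus has squared norm $(9+3m)\|E\|_F^2+o(1)$, and (11) completes the proof. ∎

### A.7 Proof of Proposition 1

**Part (a).** Let $J$ be the $2\times2$ rotation by a right angle, and let $D=\operatorname{diag}(1,-1)$. Take the eight matrices $M_\ell=\pm G\otimes I_{d/2}$ with $G\in\{I,J,D,JD\}$. They arise from $L_\ell=I$ and $R_\ell=M_\ell^\top$.

The column and row spaces of $E$ lie in $\mathbb R^2\otimes\mathcal U$ for a subspace $\mathcal U$ of dimension at most $4\rho$. All $M_\ell$ preserve $\mathbb R^2\otimes\mathcal U$ and have the same form on it. Restricting to this space leaves finitely many possible dimensions, each at most $r$. We may therefore use square matrices $Y_\ell$.

At $Y_\ell=I$, we have $q_0=\sum_\ell M_\ell^\top=0$. The image of the derivative contains $SM_\ell^\top$ for every symmetric $S$. Take $S=I\otimes S'$ with $S'$ symmetric, and $S=J\otimes S'$ with $S'$ skew-symmetric. The four matrices $G$ span $\mathbb R^{2\times2}$, so the derivative is onto. The criterion in Appendix A.4 applies.

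**Part (b).** We have $\det(I+X_\ell)=\det(I_r+Y_\ell^\top M_\ell^\top Y_\ell)$. The latter matrix is real, and all its eigenvalues have real part at least one. Its determinant is therefore at least one. If $W_\ell=L_\ell\Sigma_\ell R_\ell$, then $M_\ell=(R_\ell C_\ell)^\top\Sigma_\ell(R_\ell C_\ell)\succ0$.

**Part (c).** Take $M_\ell$ near $\operatorname{diag}((-1)^\ell,1,\dots,1)$. The signs are balanced, and the form $x^\top M_\ell x$ is positive definite on a hyperplane. If $(I+X_\ell)x=0$, then $x^\top M_\ell x=-\|Y_\ell^\top M_\ell^\top x\|^2\le0$. Each factor thus has nullity at most one, and $\operatorname{rank}(I+\Phi)\ge d-m>0$. Hence $\Phi\ne-I$. ∎
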